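\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\clip}{\mathsf{Clip}}

\title{A Short Convergence Proof for Decentralized Nonconvex Optimization\\ with Gradient Clipping and Communication Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PORTER algorithm of Li and Chi combines gradient clipping, privacy noise and compressed communication over a network. Their main theorem bounds its gradient norm without assuming bounded gradients. We give a short, self-contained proof of this theorem from two elementary estimates: an energy inequality for compressed gossip, and a pointwise inequality that treats a clipped gradient as a normalized one. For the same algorithm under the same assumptions, the proof gives a better dependence on the compression ratio, the mixing rate and the privacy level. It also allows a consensus stepsize that does not depend on the network, and it covers the bounded-gradient and non-private variants with little extra work.
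\end{abstract}

\section{Introduction}

Consider $n$ agents on a communication graph, where agent $i$ holds a dataset $\cZ_i$ of $m$ samples. By exchanging messages with their neighbors, they seek a stationary point of
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\frac1m\sum_{z\in\cZ_i}\ell(x;z),\qquad x\in\R^d,
\]
where the loss $\ell$ is smooth and possibly nonconvex. Messages are compressed to save bandwidth, and gradients are clipped and perturbed to protect the data. Both compression and clipping introduce bias.

Li and Chi \cite{LC} proposed PORTER for this setting.\footnote{Theorem numbers and all comparisons refer to the arXiv version of May 2023.} Their main result \cite[Theorem 3]{LC} is a utility bound for the private variant PORTER-DP that does not require bounded gradients. Its proof derives four recursions for consensus and compression errors and solves two $2\times2$ linear systems of inequalities. It then splits the clipping bias into four terms and concludes with a convexity lemma and an argument by contradiction. This paper shows that all of these steps can be avoided.

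\subsection{Our contributions}

\begin{enumerate}
\item We control the network by one energy inequality (Lemma~\ref{lem:gossip}), which replaces the four recursions and both linear systems. The idea is to measure whole trajectories in one Hilbert norm. In that norm a trajectory that starts at zero has nonnegative inner product with its own increments, and compression changes this inner product only slightly.

\item We control clipping by a pointwise inequality that is linear in the gradient norm (Lemma~\ref{lem:clip}), adapted from the analysis of normalized SGD \cite{CM}. It can be averaged directly, so the clipping bias is never estimated.

\item The two lemmas give Theorem~\ref{thm:main}, which contains \cite[Theorem 3]{LC} and sharpens it (Table~\ref{tab}). Its entire proof consists of Appendices~\ref{app:descent}, \ref{app:consensus} and~\ref{app:main}, and uses no result from \cite{LC} or any other paper. Theorems~\ref{thm:bounded} and~\ref{thm:gc} treat the two companion convergence results of \cite{LC}.
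\end{enumerate}

\begin{table}[ht]
\centering
\caption{Utility of PORTER-DP without bounded gradients after $\lceil\phi_m^{-2}\rceil$ rounds, up to universal constants. The symbols are defined in Sections~\ref{sec:prelim} and~\ref{sec:theory}.}
\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
Analysis & Consensus stepsize $\gamma$ & Bound on $\min_{t\in[T]}\E\|\nabla f(\bar x^t)\|_2$\\
\midrule
\cite[Theorem 3]{LC} & $\rho(1-\alpha)$ & $\rho^{-4/3}(1-\alpha)^{-8/3}\sqrt{L\Delta}\,\phi_m^{1/2}+\sigma_g$\\
Theorem~\ref{thm:main} & $\rho(1-\alpha)$ & $\rho^{-1}(1-\alpha)^{-2}\sqrt{L\Delta}\,\phi_m+\sigma_g$\\
Theorem~\ref{thm:main} & $\rho$ & $\rho^{-1}(1-\alpha)^{-1}\sqrt{L\Delta}\,\phi_m+\sigma_g$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related works}

The closest work is \cite{LC} itself, and we know of no other proof of its main theorem. Below we record related analyses and the origins of the ideas we use.

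\paragraph{Communication compression.}
The gossip step of PORTER is CHOCO-Gossip \cite{KSJ}, combined with gradient tracking as in BEER \cite{BEER}. Isolating this step from the optimization argument follows \cite{KLSJ}. These works take a consensus stepsize proportional to the product of the compression ratio and the spectral gap, and the resulting consensus rate is quadratic in the gap. A better dependence is known for other schemes, such as PowerGossip \cite{VKJ} and Ascent-gossip \cite{YYJ}. We have not found Lemma~\ref{lem:gossip}, which concerns the unmodified recursion, in the literature.

\paragraph{Input--output analysis.}
The proof of Lemma~\ref{lem:gossip} is a passivity argument in the sense of control theory \cite{Zames}. Finite-gain and passivity methods have been applied to networks in \cite{SL} and, with quantized measurements, in \cite{DJ}. Trajectory norms and small-gain arguments for gradient tracking appear in \cite{NOS}, and Appendix~\ref{app:gc} uses an argument of that kind.

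\paragraph{Gradient clipping.}
Lemma~\ref{lem:clip} is the clipped form of a standard inequality for normalized SGD, see \cite[Lemma 2]{CM}, and we claim no novelty for it. The relation between clipping and normalization in private SGD is studied in \cite{YZCL}, and the error floor caused by clipping in \cite{KHS}. Later decentralized analyses include normalized gradient tracking \cite{YJK} and clipped decentralized SGD \cite{ACS}. They allow more general noise and heterogeneity, but concern different algorithms, without compression or privacy noise.

\subsection{Paper organization and notation}

Section~\ref{sec:prelim} gives the definitions, Section~\ref{sec:alg} recalls the algorithm, Section~\ref{sec:theory} states the results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

A matrix $Z\in\R^{d\times n}$ has one column $z_i$ per agent, and $\bar z$ is the average of its columns. Let $\one\in\R^n$ be the all-one vector, $J=\frac1n\one\one^\top$ and $Z_\perp=Z(I-J)$. Superscripts denote iterations, and $[T]=\{1,\dots,T\}$. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants.

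\section{Preliminaries}\label{sec:prelim}

\paragraph{Mixing.}
The agents communicate through a matrix $W\in\R^{n\times n}$ supported on the graph, with $W\one=W^\top\one=\one$ and mixing rate $\alpha=\|W-J\|_{\mathsf{op}}<1$. It may be nonsymmetric and may have negative entries.

\paragraph{Gradient clipping.}
For a threshold $\tau>0$, let $\clip_\tau(u)=\tau u/(\tau+\|u\|_2)$.

\paragraph{Compression operators.}
The compressor is a random map $\cC:\R^d\to\R^d$ such that, for some $\rho\in(0,1]$,
\[
\E\|\cC(x)-x\|_2^2\le(1-\rho)\|x\|_2^2\qquad\text{for all }x.
\]
It acts on matrices column by column, with fresh randomness at each call.

\paragraph{Local differential privacy.}
For privacy parameters $(\epsilon,\delta)$, let $\phi_m=\sqrt{d\log(1/\delta)}/(m\epsilon)$. As in \cite{LC}, we assume $\phi_m<1$ and run the private algorithm with batch size, horizon and noise variance
\begin{equation}\label{eq:private}
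b=1,\qquad T=\lceil\phi_m^{-2}\rceil,\qquad \sigma_p^2=T\tau^2\phi_m^2/d .
\end{equation}
In particular $d\sigma_p^2\le2\tau^2$. The privacy of this choice is a separate statement \cite[Theorem 1]{LC}, which we neither use nor reprove. Multiplying $\sigma_p$ by a constant would only change the constants in our bounds.

\section{The PORTER algorithm}\label{sec:alg}

The algorithm has a gradient stepsize $\eta$ and a consensus stepsize $\gamma$. It starts from $X^0=Q_x^0=\bar x^0\one^\top$ and $V^0=Q_v^0=G^0=0$. In iteration $t\ge1$, agent $i$ averages $\nabla\ell(x_i^{t-1};z)$ over $b$ independent uniform samples $z\in\cZ_i$ to obtain $\hat g_i^t$. It then draws independent noise $e_i^t\sim\mathcal N(0,\sigma_p^2I_d)$ and sets
\[
g_i^t=\clip_\tau(\hat g_i^t)+e_i^t .
\]
The gradient estimates $V$ and the variables $X$ are updated by
\begin{align}
Q_v^t&=Q_v^{t-1}+\cC(V^{t-1}-Q_v^{t-1}), & V^t&=V^{t-1}+\gamma Q_v^t(W-I)+G^t-G^{t-1},\label{eq:V}\\
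Q_x^t&=Q_x^{t-1}+\cC(X^{t-1}-Q_x^{t-1}), & X^t&=X^{t-1}+\gamma Q_x^t(W-I)-\eta V^t.\label{eq:X}
\end{align}
PORTER-DP, as analyzed in \cite{LC}, is the case \eqref{eq:private}. PORTER-GC is the case $\sigma_p=0$ with general $b$ and $T$.

\section{Theoretical guarantees}\label{sec:theory}

Throughout, $\Delta=\E f(\bar x^0)-\inf f$ is positive and finite, and we write
\[
\mu=\gamma(1-\alpha).
\]
The stepsize $\gamma=\rho(1-\alpha)/8$ has the order used in \cite{LC}, and gives $\mu=\rho(1-\alpha)^2/8$.

\subsection{Assumptions}

The assumptions are those of \cite{LC}. Each is required for all $x,y\in\R^d$, all samples $z$ and all agents $i$.

\begin{assumption}[Smoothness]\label{as:smooth}
$\|\nabla\ell(x;z)-\nabla\ell(y;z)\|_2\le L\|x-y\|_2$.
\end{assumption}
\begin{assumption}[Bounded gradient]\label{as:bounded}
$\|\nabla\ell(x;z)\|_2\le\tau$.
\end{assumption}
\begin{assumption}[Bounded local variance]\label{as:var}
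$\E_{z\sim\cZ_i}\|\nabla\ell(x;z)-\nabla f_i(x)\|_2^2\le\sigma_g^2$.
\end{assumption}
\begin{assumption}[Bounded gradient dissimilarity]\label{as:dis}
$\|\nabla f_i(x)-\nabla f(x)\|_2\le\frac1{12}\|\nabla f(x)\|_2$.
\end{assumption}

\subsection{Convergence guarantees of PORTER-DP}

\paragraph{With bounded gradients.}
In this case the clipping operator is omitted, as in \cite{LC}.

\begin{theorem}[PORTER-DP with bounded gradients]\label{thm:bounded}
Let Assumptions~\ref{as:smooth} and~\ref{as:bounded} hold. Run PORTER-DP without clipping, with $0<\gamma\le\rho/8$ and $\eta=\mu^{4/3}\phi_m/L$. Then
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\bar x^t)\|_2^2\le610\,\mu^{-4/3}\phi_m\max\{\tau^2,L\Delta\}.
\]
\end{theorem}

For $\gamma=\rho(1-\alpha)/8$ this is the bound of \cite[Theorem 2]{LC}, and $\eta$ has the order chosen in its proof.

\paragraph{Without bounded gradients.}
The main result holds for every clipping threshold.

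\begin{theorem}[PORTER-DP without bounded gradients]\label{thm:main}
Let Assumptions~\ref{as:smooth}, \ref{as:var} and~\ref{as:dis} hold. Run PORTER-DP with $0<\gamma\le\rho/8$, $\eta=\mu^2/L$ and any $\tau>0$. Then
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\E\|\nabla f(\bar x^t)\|_2\le\frac{3L\Delta\phi_m^2}{\mu^2\tau}+101\tau+5\sigma_g .
\end{equation}
In particular, $\min_{t\in[T]}\E\|\nabla f(\bar x^t)\|_2\le109\tau$ whenever $\tau\ge\tau_\star:=\max\{\sqrt{L\Delta}\,\phi_m/\mu,\ \sigma_g\}$.
\end{theorem}

To recover \cite[Theorem 3]{LC}, take $\gamma=\rho(1-\alpha)/8$ and
\begin{equation}\label{eq:tau}
\tau=\max\big\{365\rho^{-4/3}(1-\alpha)^{-8/3}(L\Delta\phi_m)^{1/2},\ 24\sigma_g\big\}.
\end{equation}
Since $\rho$, $1-\alpha$ and $\phi_m$ are at most $1$, we have $\tau\ge\tau_\star$. Therefore
\begin{equation}\label{eq:LC}
\min_{t\in[T]}\E\|\nabla f(\bar x^t)\|_2\lesssim\max\big\{\rho^{-4/3}(1-\alpha)^{-8/3}(L\Delta\phi_m)^{1/2},\ \sigma_g\big\},
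\end{equation}
which is their conclusion. The choice $\tau=\tau_\star$ gives the sharper bounds of Table~\ref{tab}. The gain in $\phi_m$ comes simply from keeping a factor that the original proof discards.

\begin{remark}[The printed threshold]
The statement of \cite[Theorem 3]{LC} omits the factor $L\Delta$ from \eqref{eq:tau}, while its proof includes it. With the printed threshold, \eqref{eq:main} still gives \eqref{eq:LC}, with a constant that depends only on $L\Delta$. This dependence is then unavoidable. Take $n=d=\rho=1$ and $\ell(x;z)=x^2/2$, so that $\E|\bar x^t|\ge\sqrt{2\Delta}-2\eta\tau T$ for $t\le T$. If $\eta=O(1)$ and $\tau$ does not depend on $\Delta$, then fixing a small $\phi_m$ and letting $\Delta\to\infty$ rules out a universal constant in \eqref{eq:LC}.
\end{remark}

\subsection{Convergence guarantees of PORTER-GC}

\begin{theorem}[PORTER-GC without bounded gradients]\label{thm:gc}
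Let Assumptions~\ref{as:smooth}, \ref{as:var} and~\ref{as:dis} hold, let $T\ge1$, and put $\nu=\sqrt{L\Delta/T}$. PORTER-GC satisfies
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\bar x^t)\|_2\le109\tau
\]
under either of the following choices:
\begin{enumerate}
\item[(a)] $0<\gamma\le\rho/8$, \ $\eta=\mu^2/L$, \ $\tau\ge\nu/\mu$ \ and \ $b\ge\sigma_g^2/\tau^2$;
\item[(b)] $\gamma=\rho(1-\alpha)/8$, \ $\eta=\mu^{4/3}/(3L)$, \ $\tau=\mu^{-2/3}\nu$ \ and \ $b\ge\sigma_g^2/\nu^2$.
\end{enumerate}
\end{theorem}

Part (b) gives the rate $\rho^{-2/3}(1-\alpha)^{-4/3}T^{-1/2}$ of \cite[Theorem 4]{LC}, whose statement takes $b=O(\sigma_g^2/\nu^2)$ without defining $\nu$. The proof given there uses the smaller batch $O(\sigma_g^2/\tau^2)$ and arrives at the weaker rate $\rho^{-4/3}(1-\alpha)^{-8/3}T^{-1/2}$, which part (a) contains and improves. We do not claim the rate of (b) with the batch size of (a).

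\section{Conclusions}\label{sec:concl}

The convergence of PORTER rests on two facts. Compressed gossip amplifies its input by at most $2/\mu$ in a trajectory norm, and a clipped gradient is aligned with the true gradient up to an additive error. The first fact holds for arbitrary inputs, so it may also shorten the analysis of other methods built on CHOCO-Gossip. We have not determined whether the dependence on $\rho$ and $\alpha$ in Theorem~\ref{thm:main} is optimal.

\appendix

\section{Proof of Theorem~\ref{thm:bounded}}

Appendices~\ref{app:descent} and~\ref{app:consensus} apply to all three theorems. Only Appendix~\ref{app:rate} is specific to bounded gradients.

\subsection{Function value descent}\label{app:descent}

For the analysis only, run one extra iteration and put $N=T+1\le2T$. For sequences $Y=(Y^t)_{t=1}^N$ and $Z=(Z^t)_{t=1}^N$ of random $d\times n$ matrices, define
\[
\langle Y,Z\rangle=\frac1{nN}\sum_{t=1}^N\sum_{i=1}^n\E\big[(y_i^t)^\top z_i^t\big],\qquad \|Z\|=\langle Z,Z\rangle^{1/2}.
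\]
Matrix operations act term by term, so $Z\mapsto ZJ$ and $Z\mapsto Z_\perp$ are orthogonal projections. The delayed sequence $Z^-=(Z^{t-1})_{t=1}^N$ satisfies
\begin{equation}\label{eq:delay}
\|Z^-\|\le\|Z\|\qquad\text{if }Z^0=0 .
\end{equation}
In all three theorems, $g_i^t$ is a vector of norm at most $\tau$ plus independent centered noise. Hence $\|G\|^2\le\tau^2+d\sigma_p^2\le3\tau^2$.

Since $(W-I)\one=0$, averaging the columns of \eqref{eq:V} and \eqref{eq:X} gives $\bar v^t=\bar g^t$ and $\bar x^t=\bar x^{t-1}-\eta\bar g^t$. Put $h^t=\nabla f(\bar x^{t-1})$ and $H^t=h^t\one^\top$. By smoothness,
\[
f(\bar x^t)\le f(\bar x^{t-1})-\eta(h^t)^\top\bar g^t+\tfrac12L\eta^2\|\bar g^t\|_2^2 .
\]
Taking expectations and summing over $t\in[N]$ yields
\begin{equation}\label{eq:descent}
\langle H,G\rangle\le\frac{\Delta}{\eta N}+\frac{L\eta}2\|G\|^2 .
\end{equation}

\subsection{Consensus errors}\label{app:consensus}

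The updates \eqref{eq:V} and \eqref{eq:X} are the same recursion with different inputs. In the next lemma the input may depend on the trajectory.

\begin{lemma}[Compressed gossip]\label{lem:gossip}
Let $0<\gamma\le\rho/8$, $Q^0=Z^0$, $Z^0_\perp=0$ and $\|U\|<\infty$. Suppose that
\[
Q^t=Q^{t-1}+\cC(Z^{t-1}-Q^{t-1}),\qquad Z^t=Z^{t-1}+\gamma Q^t(W-I)+U^t .
\]
Then
\[
\|Z_\perp\|\le\frac2\mu\|U\|\qquad\text{and}\qquad\|Z-Z^-\|\le\sqrt{\frac2{1-\alpha}}\,\|U\| .
\]
\end{lemma}

\begin{proof}
Let $B=Z-Z^-$, $R=Z-Q$ and $P=\gamma Q_\perp=\gamma Z_\perp-\gamma R_\perp$. Their terms have finite second moments, by induction on $t$.

The first update reads $R^t-B^t=R^{t-1}-\cC(R^{t-1})$. With \eqref{eq:delay}, this gives $\|R-B\|\le\sqrt{1-\rho}\,\|R^-\|\le(1-\rho/2)\|R\|$. Hence $\|R\|\le2\|B\|/\rho$, and so
\[
\gamma\|R\|\le\tfrac14\|B\| .
\]
By Cauchy--Schwarz and \eqref{eq:delay}, $\langle Z_\perp,B\rangle=\|Z_\perp\|^2-\langle Z_\perp,Z_\perp^-\rangle\ge0$. Therefore
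\[
\langle P,B\rangle\ge-\gamma\|R\|\,\|B\|\ge-\tfrac14\|B\|^2 .
\]
Since $J(W-I)=0$, the second update reads $P+B=PW+U$. Also $\|PW\|=\|P(W-J)\|\le\alpha\|P\|$. Thus
\[
\|P\|^2+\tfrac12\|B\|^2\le\|P+B\|^2\le\big(\alpha\|P\|+\|U\|\big)^2\le\alpha\|P\|^2+\frac{\|U\|^2}{1-\alpha},
\]
where the last step is convexity of the square. This gives the bound on $\|B\|$, and also $\|P\|\le\|U\|/(1-\alpha)$. Finally, $\gamma\|Z_\perp\|\le\|P\|+\frac14\|B\|\le2\|U\|/(1-\alpha)$.
\end{proof}

Apply the lemma to $V$ with input $G-G^-$, and then to $X$ with input $-\eta V$. Using $VJ=GJ$, \eqref{eq:delay} and $\mu\le1$, we obtain
\begin{equation}\label{eq:consensus}
\|V\|\le\|G\|+\frac2\mu\|G-G^-\|\le\frac5\mu\|G\|,\qquad
\|X_\perp\|\le\frac{2\eta}\mu\|V\|\le\frac{10\eta}{\mu^2}\|G\| .
\end{equation}

\subsection{Convergence rate}\label{app:rate}

Without clipping, $g_i^t$ has conditional mean $\nabla f_i(x_i^{t-1})$. This is within $L\|x_i^{t-1}-\bar x^{t-1}\|_2$ of $\nabla f_i(\bar x^{t-1})$, and the latter vectors average to $h^t$. By Cauchy--Schwarz and \eqref{eq:delay},
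\[
\langle H,G\rangle\ge\|H\|^2-L\|H\|\,\|X_\perp\|\ge\tfrac12\|H\|^2-\tfrac12L^2\|X_\perp\|^2 .
\]
Combine this with \eqref{eq:descent} and \eqref{eq:consensus}, and insert $L\eta=\mu^{4/3}\phi_m$, $1/N\le\phi_m^2$ and $\|G\|^2\le3\tau^2$:
\[
\|H\|^2\le\frac{2\Delta}{\eta N}+\Big(L\eta+\frac{100L^2\eta^2}{\mu^4}\Big)\|G\|^2\le\mu^{-4/3}\phi_m\,(2L\Delta+303\tau^2).
\]
The average in Theorem~\ref{thm:bounded} is at most $(N/T)\|H\|^2\le2\|H\|^2$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We keep $b$ general, so that the calculation also applies to PORTER-GC.

\subsection{Function value descent}

\begin{lemma}[Clipped direction]\label{lem:clip}
For all $h,u\in\R^d$, \ $h^\top\clip_\tau(u)\ge\tau\big(\|h\|_2-\tau-2\|u-h\|_2\big)$.
\end{lemma}

\begin{proof}
The vector $c=\clip_\tau(u)$ satisfies $\|c\|_2\le\tau$ and $u^\top c=\tau\|u\|_2^2/(\tau+\|u\|_2)\ge\tau(\|u\|_2-\tau)$. Now use $h^\top c\ge u^\top c-\tau\|u-h\|_2$ and $\|u\|_2\ge\|h\|_2-\|u-h\|_2$.
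\end{proof}

Pass from $\hat g_i^t$ to $h^t$ through $\nabla f_i(x_i^{t-1})$ and $\nabla f_i(\bar x^{t-1})$. Assumptions~\ref{as:var}, \ref{as:smooth} and~\ref{as:dis} bound the three differences:
\[
\E\|\hat g_i^t-h^t\|_2\le\frac{\sigma_g}{\sqrt b}+L\,\E\|x_i^{t-1}-\bar x^{t-1}\|_2+\frac1{12}\E\|h^t\|_2 .
\]
By Cauchy--Schwarz and \eqref{eq:delay}, the middle term averages over $i$ and $t$ to at most $L\|X_\perp\|$. Let $A=\frac1N\sum_{t=1}^N\E\|h^t\|_2$. The noise $e_i^t$ is centered and independent of $h^t$, so averaging Lemma~\ref{lem:clip} with $h=h^t$ and $u=\hat g_i^t$ gives
\[
\langle H,G\rangle\ge\tau\Big(\frac56A-\tau-\frac{2\sigma_g}{\sqrt b}-2L\|X_\perp\|\Big).
\]
Together with \eqref{eq:descent}, this yields
\begin{equation}\label{eq:master}
\frac1T\sum_{t=1}^T\E\|\nabla f(\bar x^t)\|_2\le2A\le\frac{12}5\Big(\frac\Delta{\eta\tau N}+\tau+\frac{2\sigma_g}{\sqrt b}+2L\|X_\perp\|+\frac{L\eta}{2\tau}\|G\|^2\Big).
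\end{equation}

\subsection{Convergence rate}

Let $L\eta=\mu^2$, and recall that $\|G\|\le2\tau$ and $\mu\le1/8$. By \eqref{eq:consensus}, the last two terms in the parentheses of \eqref{eq:master} are at most $40\tau$ and $\tau$. Hence
\begin{equation}\label{eq:final}
\frac1T\sum_{t=1}^T\E\|\nabla f(\bar x^t)\|_2\le\frac{3L\Delta}{\mu^2\tau T}+101\tau+\frac{5\sigma_g}{\sqrt b}.
\end{equation}
With $b=1$ and $1/T\le\phi_m^2$, this gives \eqref{eq:main}. If $\tau\ge\tau_\star$, the right side of \eqref{eq:main} is at most $(3+101+5)\tau$. \qed

\section{Proof of Theorem~\ref{thm:gc}}\label{app:gc}

Part (a) is immediate from \eqref{eq:final}. For part (b), we use smoothness to bound $\|G-G^-\|$ more carefully.

The map $\clip_\tau$ is $1$-Lipschitz, because its Jacobian at $u$ is symmetric with eigenvalues in $\{\theta,\theta^2\}$, where $\theta=\tau/(\tau+\|u\|_2)$. Let $F^t$ have columns $\nabla f_i(x_i^{t-1})$, and put $F^0=\hat G^0=0$. The choice of $b$ gives $\|\hat G-F\|\le\nu$. Smoothness gives $\E\|\nabla f(\bar x^0)\|_2^2\le2L\Delta$, so by Assumption~\ref{as:dis} the term $t=1$ contributes at most $(13/12)^2\cdot2L\Delta/N\le4\nu^2$ to $\|F-F^-\|^2$. The other terms contribute at most $L^2\|X-X^-\|^2$. By \eqref{eq:delay} and the second bound of Lemma~\ref{lem:gossip},
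\[
\|G-G^-\|\le\|\hat G-\hat G^-\|\le2\nu+\|F-F^-\|\le4\nu+L\eta\sqrt{\frac2{1-\alpha}}\,\|V\|\le4\nu+\frac\mu4\|V\| .
\]
The last step uses $L\eta=\mu^{4/3}/3$ and $\mu^{1/3}\le\frac12\sqrt{1-\alpha}$, which holds because $\mu=\rho(1-\alpha)^2/8$.

Here $\|G\|\le\tau\le\nu/(2\mu)$. The first inequality of \eqref{eq:consensus} therefore gives $\|V\|\le17\nu/(2\mu)+\frac12\|V\|$. Since $\|V\|$ is finite, $\|V\|\le17\nu/\mu$, and
\[
L\|X_\perp\|\le\frac{2L\eta}\mu\|V\|\le\frac{34}3\mu^{-2/3}\nu\le12\tau .
\]
The five terms in the parentheses of \eqref{eq:master} are now at most $3\tau$, $\tau$, $2\tau$, $24\tau$ and $\tau$. The average gradient norm is thus at most $\frac{12}5\cdot31\tau\le109\tau$. \qed

\end{document}
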